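\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\xs}{\bm x_\star}
\newcommand{\ai}[1]{\langle \bm a_i,#1\rangle}
\newcommand{\nrm}[1]{\|#1\|_2}
\newcommand{\Iin}{I_{\mathrm{in}}}
\newcommand{\Iout}{I_{\mathrm{out}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Convergence of Robust Alternating Minimization by the Parallelogram Law}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kim and Lee proved that robust alternating minimization (Robust-AM), started
near the ground truth, converges linearly from $\mathcal O(d)$ Gaussian
magnitude measurements of a signal in $\R^d$, even if a fixed quarter of the
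measurements is corrupted and the inner problems are solved inexactly. We give
a short, self-contained proof of their theorem. The error caused by wrongly
estimated signs is at most a second difference of the $\ell_1$ norm of the
linear measurements. That norm is nearly Euclidean, so the parallelogram law
makes the second difference small. No uniform estimate over spherical wedges or
over subsets of the measurements is needed, and the only probabilistic step is
a Chernoff bound on a net of the sphere. The argument also gives a smaller
contraction factor and extends to every outlier fraction below $1/2$.
\end{abstract}

\section{Introduction}

In real phase retrieval, a signal $\xs\in\R^d$ is to be found, up to sign, from
the magnitudes of its inner products with known vectors
$\bm a_1,\dots,\bm a_m\in\R^d$. In the robust version of the problem some
magnitudes are replaced by arbitrary real numbers $\xi_i$, so that the data are
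\begin{equation}\label{eq:model}
b_i=\begin{cases}
|\ai{\xs}| & \text{if } i\in\Iin,\\
\xi_i & \text{if } i\in\Iout.
\end{cases}
\end{equation}
The partition of the indices into inliers $\Iin$ and outliers $\Iout$ is
unknown.

Several estimators have guarantees in the presence of outliers. They include the
linear program RobustPhaseMax \cite{hand}, median-truncated gradient descent
\cite{median}, and the prox-linear method for the least absolute deviation (LAD)
of squared magnitudes \cite{duchi}. Huang, Li, and Xu \cite{huang} determined
the outlier fraction that the global LAD minimizer tolerates when the support of
the outliers is also adversarial.

Kim and Lee \cite{kimlee} proposed Robust-AM, which alternates between
estimating the missing signs and solving a linear LAD regression. Their main
result \cite[Theorem~IV.1]{kimlee} is its local linear convergence, and theirs
is the only earlier proof of it that we know. The difficulty is that the set of
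wrong signs depends on the iterate, and hence on the measurement vectors. They
observe that these vectors lie in a thin spherical wedge. They bound the number
of vectors in all such wedges by a result of Tan and Vershynin \cite{tan}, which
rests on Vapnik--Chervonenkis (VC) theory. They then bound the contribution of
every subset of that size by a result of Plan and Vershynin \cite{pv13}.
Finally, they combine these bounds with the $\ell_1/\ell_2$ near-isometry of
Gaussian matrices \cite{pv14}.

In this paper, we show that the last ingredient suffices by itself. The identity
\begin{equation}\label{eq:identity}
\big[\,|v|-|u|\,\big]_+=\frac{|u+v|+|u-v|}{2}-|u|,\qquad u,v\in\R,
\end{equation}
bounds the total error from wrong signs in terms of the $\ell_1$ norms of the
measurements of just three vectors. The wrong signs therefore never have to be
located or counted. We also prove the near-isometry from scratch, so no cited
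result enters the argument. Table~\ref{tab:comparison} compares the two proofs.

The idea of pairing an $\ell_1/\ell_2$ near-isometry with the parallelogram law
comes from one-bit compressed sensing. Foucart \cite{foucart} used it to show
that unit vectors with identical sign patterns are close; see also
\cite{dirksen}. Here the sign patterns differ, and we need a bound that is a
small multiple of the current error however small that error is. Replacing a
sign indicator by a Lipschitz majorant is also familiar in phase retrieval
\cite{rwf,soltan}. The advantage of the majorant \eqref{eq:identity} is that it
needs no concentration argument of its own.

\begin{table}[t]
\centering
\caption{Ingredients and conclusions of the two proofs.}
\label{tab:comparison}
\begin{tabular}{@{}l|c|c@{}}
\toprule
 & Kim and Lee \cite{kimlee} & This paper\\
\midrule
$\ell_1/\ell_2$ near-isometry & cited \cite{pv14} & proved\\
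VC bound over wedges & cited \cite{tan} & not used\\
Bound over small subsets & cited \cite{pv13} & not used\\
\midrule
Relative radius of the basin & $\sin(2/25)$ & $1/11$\\
Contraction with $25\%$ outliers & $\approx 0.89$ & $1/2$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Notations:} We write $[m]=\{1,\dots,m\}$, $[t]_+=\max(t,0)$,
and $\dist(\bm x,\xs)=\min(\nrm{\bm x-\xs},\nrm{\bm x+\xs})$. The mean of $|g|$
for a standard normal $g$ is $\mu=\sqrt{2/\pi}\in(0.79,0.798)$. For
$I\subset[m]$ we use the seminorm
\[
N_I(\bm z):=\frac1m\sum_{i\in I}|\ai{\bm z}|,\qquad \bm z\in\R^d.
\]

\section{Robust Alternating Minimization}

Given an iterate $\bm x_k$, let $s_i\in\{\pm1\}$ be the sign of $\ai{\bm x_k}$.
Either value is allowed when the inner product vanishes; the convention
$\sign(0)=0$ is treated at the end of Section~\ref{sec:key}. Robust-AM
\cite{kimlee} takes $\bm x_{k+1}$ to be a minimizer of
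\begin{equation}\label{eq:objective}
f_k(\bm x):=\frac1m\sum_{i=1}^m\big|s_i\ai{\bm x}-b_i\big|.
\end{equation}
This minimization is a linear program. The variant that solves it only
approximately is called fast Robust-AM. The analysis depends on the inner solver
only through its accuracy.

\section{Theoretical Results}

We work under the three assumptions of \cite{kimlee}.

\noindent\textbf{Assumption 1:} The vectors $\bm a_1,\dots,\bm a_m$ are
independent with law $\mathrm{Normal}(\bm 0,\bm I_d)$.

\noindent\textbf{Assumption 2:} The set $\Iout$ is deterministic and has $\eta m$
elements, where $0\le\eta\le1/4$. The values $\xi_i$ are unrestricted and may
depend on the signal and on the measurement vectors.

\noindent\textbf{Assumption 3:} For every $k\ge0$,
\begin{equation}\label{eq:inexact}
f_k(\bm x_{k+1})\le\min_{\bm x\in\R^d}f_k(\bm x)+\epsilon_k,
\end{equation}
where $\epsilon_{\max}:=\sup_{k\ge0}\epsilon_k<\infty$.

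In \cite{kimlee}, Assumption~3 is stated for $mf_k$ in place of $f_k$. That
version implies \eqref{eq:inexact}, so it is covered as well.

\begin{theorem}\label{thm:main}
Let Assumptions~1--3 hold, and set
\[
\nu_\eta:=\frac1{4-8\eta}\le\frac12,\qquad
\lambda_\eta:=\frac6{3-8\eta}\le6.
\]
There are absolute constants $C\ge1$ and $c>0$ such that, if $m\ge Cd$, the
following holds with probability at least $1-\exp(-cm)$, simultaneously for all
$\xs\in\R^d$, all outlier values, and all sequences obeying \eqref{eq:inexact}.
If
\begin{equation}\label{eq:init}
\max\big(\dist(\bm x_0,\xs),\,\lambda_\eta\epsilon_{\max}\big)
\le\tfrac1{11}\nrm{\xs},
\end{equation}
then for every $k\ge0$,
\begin{equation}\label{eq:conclusion}
\dist(\bm x_k,\xs)\le\nu_\eta^k\dist(\bm x_0,\xs)+\lambda_\eta\epsilon_{\max}.
\end{equation}
\end{theorem}

Since $\sin(2/25)<2/25<1/11$ and $m\ge d$, Theorem~\ref{thm:main} contains
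\cite[Theorem~IV.1]{kimlee}. As $\eta$ goes from $0$ to $1/4$, the pair
$(\nu_\eta,\lambda_\eta)$ goes from $(1/4,2)$ to $(1/2,6)$. The recursion in
\cite{kimlee} gives about $(0.30,2.4)$ and $(0.89,44)$ at these endpoints. The
constant $C$ is unspecified in \cite{kimlee}. Ours is explicit but very large,
and we have not tried to optimize it.

Changing two parameters in the proof removes the restriction $\eta\le1/4$.

\begin{corollary}\label{cor:half}
Allow any $\eta\in[0,1/2)$ in Assumption~2, and put $\gamma:=1-2\eta$. Then
Theorem~\ref{thm:main} holds with $\nu_\eta=1/2$, $\lambda_\eta=3/\gamma$, and
$\gamma/6$ in place of $1/11$, for $m\ge C\gamma^{-4}\log(2/\gamma)\,d$ and with
probability at least $1-\exp(-c\gamma^4m)$.
\end{corollary}

This range of $\eta$ cannot be enlarged. At $\eta=1/2$ the outliers can be the
exact magnitudes of a second signal, and the data then do not determine which
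signal is the true one.

\section{Proof of Theorem~\ref{thm:main}}

Write $D_k:=\dist(\bm x_k,\xs)$. It is enough to prove that
\begin{equation}\label{eq:step}
D_k\le\tfrac1{11}\nrm{\xs}
\quad\Longrightarrow\quad
D_{k+1}\le\nu_\eta(D_k+6\epsilon_k).
\end{equation}
Indeed, $6\nu_\eta=(1-\nu_\eta)\lambda_\eta$, so \eqref{eq:init},
\eqref{eq:step}, and induction give
\[
D_k\le\nu_\eta^kD_0+(1-\nu_\eta^k)\lambda_\eta\epsilon_{\max}
\le\tfrac1{11}\nrm{\xs}
\]
for all $k$, and \eqref{eq:conclusion} follows.

Fix $k$, and let $\bm h:=\bm x_k-\xs$ and $\bm h':=\bm x_{k+1}-\xs$. The model
\eqref{eq:model} is unchanged when $\xs$ is replaced by $-\xs$, so we may assume
that $\nrm{\bm h}=D_k$. In any case $D_{k+1}\le\nrm{\bm h'}$.

As in \cite{kimlee}, and as is usual in $\ell_1$ decoding \cite{candestao}, we
compare the objective at the new iterate and at the ground truth. With the
residuals $r_i:=s_i\ai{\xs}-b_i$, inequality \eqref{eq:inexact} gives
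\begin{equation}\label{eq:compare}
\frac1m\sum_{i=1}^m\Big(\big|r_i+s_i\ai{\bm h'}\big|-|r_i|\Big)\le\epsilon_k.
\end{equation}
By the triangle inequality, the $i$th summand is at least $-|\ai{\bm h'}|$ and
also at least $|\ai{\bm h'}|-2|r_i|$. We use the first bound on $\Iout$ and the
second on $\Iin$. For an inlier, $b_i=|s_i\ai{\xs}|$. Substituting
$\xs=\bm x_k-\bm h$ yields
\begin{equation}\label{eq:residual}
\begin{aligned}
|r_i|&=2\big[-s_i\ai{\xs}\big]_+\\
&\le2\big[\,|\ai{\bm h}|-|\ai{\bm x_k}|\,\big]_+.
\end{aligned}
\end{equation}
Therefore
\begin{equation}\label{eq:basic}
N_{\Iin}(\bm h')-N_{\Iout}(\bm h')\le4\,G(\bm x_k,\bm h)+\epsilon_k,
\end{equation}
where
\[
G(\bm x,\bm h):=\frac1m\sum_{i\in\Iin}\big[\,|\ai{\bm h}|-|\ai{\bm x}|\,\big]_+.
\]

Both sides of \eqref{eq:basic} are controlled by one property of the measurement
vectors: for both $I\in\{\Iin,\Iout\}$,
\begin{equation}\label{eq:iso}
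\Big|N_I(\bm z)-\mu\frac{|I|}{m}\nrm{\bm z}\Big|\le\delta\nrm{\bm z}
\quad\text{for all }\bm z\in\R^d.
\end{equation}
Take $\delta=10^{-5}$. By Lemma~\ref{lem:iso} below, \eqref{eq:iso} holds with
probability at least $1-\exp(-cm)$ when $m\ge Cd$. This event does not involve
the signal, the outlier values, or the iterates. The rest of the proof is
deterministic.

\begin{lemma}\label{lem:key}
Suppose that \eqref{eq:iso} holds for $I=\Iin$ and some $\delta>0$. If $K>0$ and
$\nrm{\bm x}\ge K\nrm{\bm h}$, then
\[
G(\bm x,\bm h)\le\kappa\nrm{\bm h},
\qquad\text{where }\ \kappa:=\frac{\mu+\delta}{2K}+2K\delta.
\]
\end{lemma}
\begin{IEEEproof}
The proof is given in Section~\ref{sec:key}.
\end{IEEEproof}

If $D_k\le\nrm{\xs}/(K+1)$, then
$\nrm{\bm x_k}\ge\nrm{\xs}-\nrm{\bm h}\ge K\nrm{\bm h}$. Applying \eqref{eq:iso}
to the left side of \eqref{eq:basic} and Lemma~\ref{lem:key} to the right side,
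we obtain
\begin{equation}\label{eq:master}
\big(\mu(1-2\eta)-2\delta\big)\nrm{\bm h'}\le4\kappa D_k+\epsilon_k.
\end{equation}
Take $K=10$. Then $\kappa\le0.0402<1/24$, and the coefficient on the left is at
least $\frac23(1-2\eta)$. Multiplying by $6$ gives
$(4-8\eta)D_{k+1}\le D_k+6\epsilon_k$. This is \eqref{eq:step}, and
Theorem~\ref{thm:main} is proved.\hfill$\blacksquare$

\begin{IEEEproof}[Proof of Corollary~\ref{cor:half}]
The derivation of \eqref{eq:master} did not use $\eta\le1/4$. Take
$\delta=10^{-5}\gamma^2$ and $K=5/\gamma$. Then $\gamma/6\le1/(K+1)$,
$\kappa\le0.0801\gamma<\gamma/12$, and $\mu\gamma-2\delta\ge2\gamma/3$. Hence
$D_k\le\gamma\nrm{\xs}/6$ implies
$D_{k+1}\le\frac12(D_k+3\epsilon_k/\gamma)$, and the same induction applies.
Lemma~\ref{lem:iso} gives the sample size and the probability.
\end{IEEEproof}

\section{Supporting Lemma}

Property \eqref{eq:iso} is the classical almost isometric embedding of
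$\ell_2^d$ into $\ell_1^m$ \cite{flm}; see \cite[Lemma~2.1]{pv14} for a sharper
form. We include the standard net argument.

\begin{lemma}\label{lem:iso}
Let Assumption~1 hold, let $\Iin,\Iout$ be a deterministic partition of $[m]$,
and let $0<\delta\le1/5$. If $m\ge32\,\delta^{-2}\log(20/\delta)\,d$, then
\eqref{eq:iso} holds for both sets with probability at least
$1-\exp(-\delta^2m/32)$.
\end{lemma}

\begin{IEEEproof}
Let $g,g'$ be independent standard normal variables. By Jensen's inequality, the
symmetry of $|g|-|g'|$, and the bound $\big||g|-|g'|\big|\le|g-g'|$, every
$t\in\R$ satisfies
\[
\begin{aligned}
\E e^{t(|g|-\mu)}&\le\E\cosh\big(t(|g|-|g'|)\big)\\
&\le\E\cosh\big(t(g-g')\big)=e^{t^2}.
\end{aligned}
\]
Fix $I$ and put $q:=\mu|I|/m$. For a fixed unit vector $\bm z$, the Chernoff
bound with $t=\pm\delta/4$ gives
\[
\mathbb P\big(|N_I(\bm z)-q|>\delta/2\big)\le2e^{-\delta^2m/16}.
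\]
A maximal $(\delta/2)$-separated subset of the unit sphere is a
$(\delta/2)$-net. By comparing volumes, it has at most
$(1+4/\delta)^d\le(5/\delta)^d$ points. So $|N_I-q|\le\delta/2$ on the net for
both choices of $I$, except with probability at most
$4(5/\delta)^de^{-\delta^2m/16}\le e^{-\delta^2m/32}$.

On this event, let $M$ be the maximum of the seminorm $N_I$ on the unit sphere.
Passing to a nearest net point shows that
\[
|N_I(\bm z)-q|\le(1+M)\,\delta/2\qquad\text{whenever }\nrm{\bm z}=1.
\]
In particular $M\le0.8+(1+M)/10$, so $M\le1$. The right side above is thus at
most $\delta$, and \eqref{eq:iso} follows by homogeneity.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}

The case $\bm h=\bm 0$ is trivial, so by homogeneity assume $\nrm{\bm h}=1$.
Multiplying $\bm x$ by a factor in $(0,1]$ cannot decrease $G(\bm x,\bm h)$, so
we may also assume $\nrm{\bm x}=K$. Identity \eqref{eq:identity} holds because
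$|u+v|+|u-v|=2\max(|u|,|v|)$. Summing it over the inliers gives
\[
G(\bm x,\bm h)
=\frac{N_{\Iin}(\bm x+\bm h)+N_{\Iin}(\bm x-\bm h)}2-N_{\Iin}(\bm x).
\]
By the concavity of the square root and the parallelogram law,
\[
\frac{\nrm{\bm x+\bm h}+\nrm{\bm x-\bm h}}2\le\sqrt{K^2+1}\le K+\frac1{2K}.
\]
With $q:=\mu|\Iin|/m\le\mu$, property \eqref{eq:iso} now yields
\[
\begin{aligned}
G(\bm x,\bm h)&\le(q+\delta)\Big(K+\frac1{2K}\Big)-(q-\delta)K\\
&=\frac{q+\delta}{2K}+2K\delta\le\kappa.
\end{aligned}
\]
This proves the lemma.\hfill$\blacksquare$

\smallskip
\noindent\emph{Remark on ties.} For $\xs\ne\bm 0$, Theorem~\ref{thm:main} also
holds if one sets $s_i=0$ when $\ai{\bm x_k}=0$. Such an index contributes zero
to \eqref{eq:compare}. The right side of \eqref{eq:basic} therefore gains the
term $N_Z(\bm h')$, where $Z$ is the set of tied inliers. Since
$\bm x_k\neq\bm 0$ in the basin, Lemma~\ref{lem:key} gives
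$N_Z(\bm h')\le G(t\bm x_k,\bm h')\le\nrm{\bm h'}/24$ for large $t$. This term is
absorbed, because $\mu(1-2\eta)-2\delta-\frac1{24}\ge\frac23(1-2\eta)$ for
$\eta\le1/4$. If the summands of \eqref{eq:objective} are instead written as
$|\ai{\bm x}-s_ib_i|$, then a tied inlier has a residual of size $|\ai{\bm h}|$
at $\xs$. This obeys the bound in \eqref{eq:residual}, so \eqref{eq:basic} holds
unchanged.

\section{Conclusion}

The local linear convergence of Robust-AM is a deterministic consequence of the
$\ell_1/\ell_2$ near-isometry on the inliers and on the outliers. The same
property that makes each LAD regression stable also controls the wrongly
estimated signs, through a second difference and the parallelogram law. This
proves the theorem of Kim and Lee in full, including inexact inner solutions and
uniformity over signals, and extends it to all outlier fractions below $1/2$.

\end{document}
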